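# The Smallest Dimension of a Sufficient Confounder for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear sufficient dimension reduction offers two ways to compress $p$ covariates before estimating a dose-response curve: a balancing reduction, of dimension $a$, and a prognostic reduction, of dimension $b$. We ask whether some other function of the covariates can remove all confounding with fewer coordinates. For generic reductions, covariate densities and link functions, the smallest dimension of a piecewise smooth sufficient confounder is $1$ if $a+b<p$, and $\min(a,b)$ if $a+b\ge p$. In the second case every such confounder is locally balancing or prognostic. In the first case, on product domains, the scalar confounder can be made infinitely differentiable, with an asymptotic variance arbitrarily close to the best possible. We also find the exact dimension for Gaussian covariates and linear reductions. There, appending one pure noise covariate can lower it from any given value to one.

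## 1 Introduction

For a binary treatment, one number per subject removes all measured confounding, namely the propensity score (Rosenbaum and Rubin, 1983). No such summary is standard for a continuous treatment. The generalized propensity score changes with the dose (Hirano and Imbens, 2004), and the propensity function can have any dimension (Imai and van Dyk, 2004).

Recently, Choi, Tang and Li (2026) called $z(X)$ a *sufficient confounder* if the treatment is ignorable given $z(X)$. They singled out three types: balancing confounders preserve the law of the treatment, prognostic confounders preserve the laws of the potential outcomes, and prognostic-balancing confounders preserve both. Their rate conditions tighten as the dimension of $z$ grows, and they describe a trade-off between dimension and variance. The definition, however, asks for less than any of the three types provides. This paper determines how small a sufficient confounder can be when nothing more is asked.

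Earlier reductions of confounders include covariate subsets (de Luna, Waernbaum and Richardson, 2011) and linear subspaces (Luo, Zhu and Ghosh, 2017; Huang and Chan, 2018). For discrete treatments, Christgau and Hansen (2024) compare the efficiency of nonlinear representations. Clivio et al. (2026) construct scores lying between the balancing and prognostic scores, in order to improve overlap for a binary treatment. These works do not determine the least nonlinear dimension.

The closest results concern variables that make two random vectors conditionally independent. For Gaussian vectors and linear maps, the least dimension is the rank of the cross-covariance (van Putten and van Schuppen, 1983). Li and El Gamal (2017) show that a discrete variable can suffice if auxiliary randomization is allowed. Hanna et al. (2023) define a common information dimension relative to a class of maps, allowing such a discrete variable for free, and compute it for Gaussian vectors and linear maps. Our problem allows nonlinear maps but no auxiliary variable, and both differences change the answer.

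We contribute four results. First, we show that the generic smallest dimension jumps from $1$ to $\min(a,b)$ at $a+b=p$. Second, below this threshold we construct smooth scalar sufficient confounders with nearly optimal variance. Third, at and above the threshold we show that, locally, only the balancing and prognostic types exist. Finally, we solve the Gaussian case over all continuously differentiable maps.

Section 2 sets up the problem and states the threshold theorem. Sections 3 and 4 treat the two sides of the threshold, Section 5 treats Gaussian covariates, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Sufficient Confounders and Their Dimension

### 2.1 Balancing and Prognostic Reductions

Let $X$ have a continuous positive density $\phi$ on an open set $\Omega\subset\mathbb R^p$. Let $u:\Omega\to\mathbb R^a$ and $v:\Omega\to\mathbb R^b$ be $C^1$, where $1\le a,b\le p$, and put $U=u(X)$ and $V=v(X)$. We also write $u,v$ for values of $U,V$.

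The treatment $T$ takes values in $[0,1]$, and the potential outcomes $Y(t)$ are integrable. A *mechanism* is a conditional law of $T$ and $\{Y(t)\}$ given $X$ that satisfies the following assumption.

**Assumption 1.** The density of $T$ given $X$ is bounded away from zero, and for every $t$,
$$Y(t)\perp\!\!\!\perp T\mid X,\qquad T\perp\!\!\!\perp X\mid U,\qquad Y(t)\perp\!\!\!\perp X\mid V .$$

Thus $U$ is balancing and $V$ is prognostic. We call the conditional density $f(t\mid u)$ of $T$ and the regression $m(t,v)=E\{Y(t)\mid V=v\}$ the *links*.

### 2.2 Link-Free Sufficient Confounder

A variable $Z=z(X)$ is a sufficient confounder if $Y(t)\perp\!\!\!\perp T\mid Z$ for all $t$. It then identifies $E\{Y(t)\}$ by weighting, by regression and by their augmented combination (Choi et al., 2026, Theorem 2.1). We call $Z$ *link-free* if it is a sufficient confounder under every mechanism. For typical links this requirement costs nothing.

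**Proposition 2.1.**

1. *$Z$ is link-free if and only if*
$$U\perp\!\!\!\perp V\mid Z. \tag{2.1}$$
2. *Suppose $U$ and $V$ take values in compact cubes. Call continuous links complete if $\{f(t\mid\cdot)\}_t$ and $\{m(t,\cdot)\}_t$ span dense subspaces of the continuous functions on these cubes. Under complete links, every sufficient confounder is link-free.*
3. *For each finite $k$, the complete links contain a dense $G_\delta$ subset of the $C^k$ links.*

### 2.3 The Dimension Threshold

Some regularity is needed, because $\mathbb R^p$ and $\mathbb R$ are Borel isomorphic. We call a Borel map $z:\Omega\to\mathbb R^d$ *regular* if it is $C^1$ on a dense open set. Smooth maps, ReLU networks and trees are all regular. Let $d^*$ be the least $d\ge1$ for which a regular link-free $z$ exists.

We say that $z$ is *locally balancing or prognostic* if every nonempty open subset of $\Omega$ contains a nonempty open set on which either $u$ or $v$ is a function of $z$.

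To describe generic configurations, we perturb an arbitrary smooth one. Put $N=2^{p+1}+p$ and fix an integer $D\ge N^2$.

**Assumption 2.** The set $\Omega$ is bounded and its boundary is Lebesgue-null. The functions $u_0$, $v_0$ and $\phi_0>0$ are $C^\infty$ near $\overline\Omega$, and
$$u=u_0+P,\qquad v=v_0+Q,\qquad \phi\propto\phi_0\exp\{\theta(u,v)\},$$
where $P$, $Q$ and $\theta$ are polynomial maps of degree at most $D$.

"Almost every polynomial" refers to Lebesgue measure on the coefficients.

**Theorem 2.1.** *Under Assumption 2, for almost every $(P,Q)$ and then almost every $\theta$,*
$$d^*=\begin{cases}1,& a+b<p,\\ \min(a,b),& a+b\ge p.\end{cases}$$
*In the second case, every regular link-free $z$ is locally balancing or prognostic.*

By Proposition 2.1, $d^*$ is also the least dimension of a regular sufficient confounder under any single mechanism with complete links. In the first case, the strength of the dependence between $U$ and $V$ plays no role, and $a$ and $b$ may be arbitrarily large.

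## 3 Scalar Sufficient Confounders below the Threshold

### 3.1 Exact Stratification

The first construction adapts the dyadic decomposition of Li and El Gamal (2017). A covariate direction unused by $(u,v)$ takes the place of their auxiliary randomization.

**Theorem 3.1.** *Suppose $a+b<p$ and the derivative of $(u,v)$ has rank $a+b$ almost everywhere. Then countably many disjoint open sets cover almost all of $\Omega$, and $U$ and $V$ are independent given that $X$ lies in any one of them. The label of the set containing $X$ is regular and link-free.*

Consequently, under the sharp null hypothesis of no effect, permuting doses within these strata gives an exact test, whatever the links.

### 3.2 Smooth Scalar Confounder

A smooth confounder is harder to obtain, since (2.1) must then hold across a continuum of level sets.

**Assumption 3.** The map $(u,v)$ takes values in a product $\mathcal U\times\mathcal V$ on which $(U,V)$ has a positive density $\pi$. There is a map $e:\Omega\to(0,1)$ such that $e(X)$ is uniform and independent of $(U,V)$.

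For instance, suppose $(U,V)$ and one further covariate have a smooth positive density on a box. Then $e$ can be the conditional distribution function of that covariate given $(U,V)$.

**Lemma 3.1.** *Let $\pi$ be a positive density on $\mathcal U\times\mathcal V$, and suppose one of the following holds.*

- (a) *$\mathcal U,\mathcal V$ are compact boxes and $\pi$ is $C^\infty$. Put $I=[0,1]$.*
- (b) *$\mathcal U\times\mathcal V=\mathbb R^{a+b}$ and $\pi$ is real analytic. Put $I=[0,\infty)$.*

*Then there are positive functions $\alpha_s(u)$ and $\beta_s(v)$, jointly $C^\infty$ in case (a) and jointly real analytic in case (b), such that*
$$\pi(u,v)=\int_I\alpha_s(u)\beta_s(v)\,ds. \tag{3.1}$$

Given this factorization, define $Z$ as the solution of
$$\int_0^Z\alpha_s(U)\beta_s(V)\,ds=e(X)\,\pi(U,V). \tag{3.2}$$

**Theorem 3.2.** *Suppose Assumption 3 and one of the conditions of Lemma 3.1 hold. Then the scalar $Z$ in (3.2) is link-free. It is a $C^\infty$ function of $\{U,V,e(X)\}$ in case (a), and a real analytic function in case (b).*

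*In case (a), $Z$ has a smooth density bounded away from zero on $[0,1]$. Moreover, for each $k$ there is a constant $C_k$, the same for all mechanisms, such that*
$$|\partial_s^k f_{T|Z}(t\mid s)|\le C_k\sup_u f(t\mid u),\qquad |\partial_s^kE\{Y(t)\mid Z=s\}|\le C_k\sup_v|m(t,v)| .$$

The reduced nuisance functions are therefore smooth in $Z$ even if the links are only bounded and measurable.

As an example, let $\pi\propto1+\frac12\sum_{j=1}^k c_j^2u_jv_j$ on $[-1,1]^{2k}$, with $\sum_j|c_j|<1$. Up to a constant, (3.1) holds with
$$\alpha_s(u)=1+\sum_j c_ju_j\cos(2\pi js),\qquad \beta_s(v)=1+\sum_j c_jv_j\cos(2\pi js).$$
Each of the $k$ directions of dependence is carried by its own frequency in the single variable $s$.

### 3.3 Variance Implications

Up to a kernel constant, the asymptotic variance of the augmented inverse probability weighting estimator that adjusts for a sufficient confounder $Z$ is (Choi et al., 2026, Section 6.3)
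$$\mathrm{AV}_Z(t)=E\left[\frac{\operatorname{var}\{Y(t)\mid Z\}}{f_{T|Z}(t\mid Z)}\right].$$

**Theorem 3.3.** *Consider mechanisms for which $Y(t)$ and $f(t\mid\cdot)$ are bounded.*

1. *Every link-free $Z$ satisfies $\mathrm{AV}_Z(t)\ge \mathrm{AV}_V(t)$.*
2. *In case (a) of Theorem 3.2, there are smooth scalar link-free confounders $Z_n$, not depending on the mechanism or on $t$, such that $\mathrm{AV}_{Z_n}(t)\to\mathrm{AV}_V(t)$.*

Part 1 uses the convexity argument familiar from Rotnitzky and Smucler (2020) and Christgau and Hansen (2024). Part 2 shows that, in this setting, dimension one is compatible with nearly optimal variance. Whenever $\mathrm{AV}_V(t)<\mathrm{AV}_X(t)$, some scalar confounder has smaller variance than every prognostic-balancing confounder, since those all have variance $\mathrm{AV}_X(t)$.

## 4 Rigidity at and above the Threshold

An *$N$-grid* is a product $\{u_1,\dots,u_N\}\times\{v_1,\dots,v_N\}$ of two $N$-point sets. Bounding a dimension through product-shaped level sets is a classical device in distributed computation (Abelson, 1980). Excluding grids from generic varieties by counting dimensions appears in Blagojević, Bukh and Karasev (2013).

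### 4.1 The Case $a+b>p$

Here the obstruction lies in the support of $(U,V)$.

**Theorem 4.1.** *Suppose the range of $(u,v)$ contains no $N$-grid, and let $Z$ be any random vector satisfying (2.1). Then almost surely, given $Z$, either $U$ or $V$ is confined to fewer than $N$ values. If $Z=z(X)$ with $z$ regular, then $z$ is locally balancing or prognostic.*

*Under Assumption 2 with $a+b>p$, the range contains no $N$-grid for almost every $(P,Q)$.*

The hypothesis concerns only the range. Neither randomization nor additional noise covariates can remove this obstruction.

### 4.2 The Case $a+b=p$

Now the range has interior, and one noise covariate would bring Theorem 3.1 into play. The obstruction must therefore come from the requirement that $Z$ be a function of $X$. The following lemma identifies it.

**Lemma 4.1.** *Let $(U,V)$ have a continuous positive density $\pi$ on an open box. Let $z$ be $C^1$ with constant rank $r$ on the box, and suppose $U\perp\!\!\!\perp V\mid z(U,V)$. Near each point there are integers $i+j=r$ such that the level sets of $z$ are products $S\times S'$ of connected $C^1$ manifolds of dimensions $a-i$ and $b-j$. On each such product, the kernel $1/\pi(u,v)$ has rank at most $\binom ri$.*

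A generic density has no large grid on which its reciprocal has low rank. This forces $S$ or $S'$ to be a point.

**Theorem 4.2.** *Under Assumption 2, suppose $a+b=p$ and the Jacobian determinant of $(u,v)$ is nonzero almost everywhere. For almost every $\theta$, every regular link-free $z$ is locally balancing or prognostic.*

## 5 Gaussian Covariates and Linear Reductions

Let $X$ be a nonsingular Gaussian vector, and let $u$ and $v$ be linear and of full rank. Theorem 2.1 says nothing about this particular configuration, so we treat it separately. Let $\kappa$ be the number of canonical correlations of $U$ and $V$ equal to one, and let $\varrho$ be the number in $(0,1)$. The map $(u,v)$ has rank $a+b-\kappa$. In this section a constant has dimension zero.

**Theorem 5.1.** *The least dimension of a link-free $z$ is given by the following table.*

| Class of maps on $\mathbb R^p$ | $a+b-\kappa=p$ | $a+b-\kappa<p$ |
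|---|---|---|
| linear | $\kappa+\varrho$ | $\kappa+\varrho$ |
| $C^1$, or real analytic | $\kappa+\varrho$ | $\kappa+\min(\varrho,1)$ |

The first row is the classical result recalled in Section 1. The second shows that nonlinear maps gain nothing when $U$ and $V$ together use every covariate direction. With one direction to spare, they compress all the unshared dependence into one coordinate.

For example, let $X=(U,V)$ consist of 50 independent normal pairs $(U_j,V_j)$, each with correlation $1/2$. Every $C^1$ link-free confounder has at least 50 coordinates. If an independent normal variable is appended to $X$, one real analytic coordinate suffices.

## 6 Discussion

Our results concern the population. The constructions use $u$, $v$ and the covariate law, and we claim no convergence rate when these are estimated. The constants $C_k$ in Theorem 3.2 can be large and need not stay bounded along the sequence in Theorem 3.3. Below the threshold, dimension alone is thus a poor measure of the difficulty of adjustment. Finding the smallest possible $C_k$ is a natural next problem.

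Two further questions remain open. The lower bounds apply to link-free confounders, and hence to complete links, while particular parametric links may admit smaller confounders. Also, on a general domain our scalar confounder is piecewise constant, and we obtain global smoothness only under Assumption 3.

## Supplementary Material

### A Preliminaries

**Proof of Proposition 2.1.** *Part 1.* By Assumption 1, $P\{T\in A,Y(t)\in B\mid X\}=G(U)K(V)$, where $G(U)=P(T\in A\mid X)$ and $K(V)=P\{Y(t)\in B\mid X\}$. Under (2.1), the conditional expectation of this product given $Z$ factorizes, so $Z$ is sufficient.

Conversely, take Borel functions $G,K$ bounded by one, and the mechanism $f(t\mid u)=1+G(u)(t-1/2)$, $Y(t)=K(V)$. Then
$$\operatorname{cov}\{T,Y(t)\mid Z\}=\operatorname{cov}\{G(U),K(V)\mid Z\}/12.$$
If this vanishes for all $G,K$, then (2.1) holds.

*Part 2.* For bounded $g$, sufficiency and Assumption 1 give
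$$\operatorname{cov}\Big\{\int g(t)f(t\mid U)\,dt,\ m(t',V)\ \Big|\ Z\Big\}=0 .$$
Let $g$ approach a point mass, and take linear combinations and uniform limits. Completeness gives $\operatorname{cov}\{G(U),K(V)\mid Z\}=0$ for all continuous $G,K$, which is (2.1).

*Part 3.* Fix a monomial $\xi(u)$ and an integer $n$. Consider the links $f$ for which some finite linear combination of the $f(t\mid\cdot)$ is at uniform distance less than $1/n$ from $\xi$. This set is open.

It is also dense. Approximate a given link by a polynomial conditional density and add $\epsilon\,\xi(u)L(t)$, where $L$ is a Legendre polynomial on $[0,1]$ of higher degree. For the resulting $f$, the function $\int L(t)f(t\mid\cdot)\,dt$ is a nonzero multiple of $\xi$ and a uniform limit of Riemann sums. Intersect over $\xi$ and $n$ and apply Baire's theorem. The same argument applies to $m$. ∎

We repeatedly use two facts. Condition (2.1) survives conditioning on an event $\{U\in A,V\in B,Z\in C\}$ of positive probability. Also, any nonempty open set on which $z$ is $C^1$ contains one on which $dz$ has constant rank, namely the set where the rank is largest.

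**Lemma A.1.** *Let $z$ be $C^1$ with constant rank $r$ near a point, and let $Z=z(X)$. The point has arbitrarily small neighborhoods $O$ with $C^1$ coordinates $(\zeta,y)$, ranging over a box in $\mathbb R^r\times\mathbb R^{p-r}$, in which $z=\iota(\zeta)$ for an embedding $\iota$. For Lebesgue-almost every $c$, the support of the law of $X$ given $Z=\iota(c)$ contains the connected fiber $\{x\in O:\zeta(x)=c\}$. Any property that holds for almost every value of $Z$ holds at $\iota(c)$ for Lebesgue-almost every $c$.*

**Proof.** The coordinates come from the constant rank theorem. For an open ball $B\subset O$, let
$$A_B=\{c\in\zeta(B):P(X\in B\mid Z=\iota(c))=0\}.$$
Then $P\{X\in B,\zeta(X)\in A_B\}=0$. The measure $P\{X\in B,\zeta(X)\in\cdot\}$ has a positive density on $\zeta(B)$, so $A_B$ is Lebesgue-null. A countable base of balls gives the claim about supports. The same positivity, with $O$ in place of $B$, gives the last claim. ∎

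### B Proofs for Section 3

**Proof of Theorem 3.1.** The set where $(u,v)$ has full rank is open and has full measure. Near each of its points, complete $(u,v)$ to $C^1$ coordinates $(u,v,y_1,\dots,y_{p-a-b})$ ranging over a box. In these coordinates $X$ has a continuous positive density $\psi$. Replace $y_1$ by $\int^{y_1}\psi\,dy_1$, taken from a fixed base value. The new chart is a homeomorphism onto an open set, and by Fubini's theorem it carries the law of $X$ to Lebesgue measure.

Cover the full-rank set by open balls $B_1,B_2,\dots$, each inside such a chart. The open sets $B_i\setminus\bigcup_{j<i}\overline B_j$ are disjoint and cover almost all of $\Omega$. Up to a null set, the image of each in its chart is a disjoint union of open dyadic cubes.

Take the preimages of these cubes as strata. On each stratum the new coordinates are independent, and they include $U$ and $V$. The union of the strata is open and dense, so the label is regular. ∎

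**Proof of Lemma 3.1(a).** We build an approximate factorization and then cancel its error by small oscillations of high frequency. The second step borrows an idea of Nash (1954).

Rescale the boxes to lie inside the open unit cube, and extend $\log\pi$ smoothly to the torus $\mathbb T^a\times\mathbb T^b$. Let $K_n\ge0$ be the product Fejér kernel on $\mathbb T^b$, of degree $n$ in each variable. Write $*$ for convolution in $v$.

*The error term.* Let $r_n=\pi-\pi*K_n*K_n$, which tends to zero in every $C^k$ norm. Expand
$$r_n(u,v)=\sum_{j\ge1}c_j\,\xi_j(u)\eta_j(v)$$
in products of sines and cosines, each bounded by one, listed by increasing frequency. The $j$th frequency is of order $j^{1/(a+b)}$, so $|c_j|\le C_k'\|r_n\|_{C^k}\,j^{-k/(a+b)}$ for every $k$. Hence
$$\epsilon_n=\sqrt2\sum_j|c_j|^{1/2}\to0 .$$

*The approximate factorization.* Put $\delta=\epsilon_n+1/n$, $\bar\pi(u)=\int_{\mathbb T^b}\pi(u,v)\,dv$ and $g=(\pi-\delta\bar\pi)/(1-\delta)$. Take $n$ so large that $\delta<1$ and $g\ge\frac12\min\pi>\epsilon_n$. With $M=2n+1$, define the closed curve $\gamma(s)=(s,Ms,\dots,M^{b-1}s)$ in $\mathbb T^b$, and set
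$$\alpha^0_s(u)=(g*K_n)\{u,\gamma(s)\},\qquad \beta^0_s(v)=\delta+(1-\delta)K_n\{v-\gamma(s)\}.$$

If integers $|k_i|\le2n$ satisfy $\sum_ik_iM^{i-1}=0$, then all $k_i=0$. A trigonometric polynomial of degree at most $2n$ in each variable therefore has the same mean along $\gamma$ as over $\mathbb T^b$. Since $\int g\,dv=\bar\pi$,
$$\int_0^1\alpha_s^0\beta_s^0\,ds=\delta\bar\pi+(1-\delta)\,g*K_n*K_n=\pi-r_n .$$

*The correction.* Both $\alpha^0$ and $\beta^0$ are trigonometric polynomials in $s$. Let $L$ exceed their degrees, put $\psi_j(s)=\sqrt2\cos\{2\pi(L+j)s\}$, and define
$$\alpha_s=\alpha_s^0+\sum_j\operatorname{sgn}(c_j)|c_j|^{1/2}\xi_j\,\psi_j(s),\qquad \beta_s=\beta^0_s+\sum_j|c_j|^{1/2}\eta_j\,\psi_j(s).$$
The coefficients decay faster than any power of $j$, so both series converge in every $C^k$ norm. Each series is bounded by $\epsilon_n$, so $\alpha$ and $\beta$ are positive. The $\psi_j$ are orthonormal and orthogonal to $\alpha^0$ and $\beta^0$. Thus $\int_0^1\alpha_s\beta_s\,ds=(\pi-r_n)+r_n=\pi$. ∎

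**Proof of Lemma 3.1(b).** Write $w=(u,v)$, and let $\mu(r)$ be the minimum of $\min(1,\pi)$ over $|u|,|v|\le r$. Choose an entire function $q$ with nonnegative coefficients and $q(r^2)\ge1/\mu(r)$ for $r\ge0$. Then
$$h(w)=\{q(|u|^2)\,q(|v|^2)\}^{-1}\le\mu(|u|)\mu(|v|)\le\pi(w),$$
so $F_0=\pi/h\ge1$.

By entire interpolation, there is a real analytic curve $s\mapsto\{y(s),\tau(s)\}\in\mathbb R^{a+b}\times\mathbb R$ that visits each rational point at infinitely many positive integers. Put
$$G_s(w)=\exp\{-e^{\tau(s)}|w-y(s)|^2\}.$$
The map $s\mapsto G_s$ is continuous and bounded in the uniform norm.

Suppose inductively that $F_{j-1}$ is continuous, with $\delta=\inf F_{j-1}>0$. Let $0\le\chi\le1$ be continuous, compactly supported and equal to one on $\{|w|\le j\}$. The function $\chi F_{j-1}/2$ is a uniform limit of its Gaussian convolutions, which are uniform limits of their Riemann sums. It is therefore uniformly within $\delta/8$ of a finite sum $\sum_lc_lG_{s_l}$, with $c_l>0$ and integers $s_l\ge3j$.

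Let $\lambda_j(s)=\sum_lc_l\varphi_\epsilon(s-s_l)$, where $\varphi_\epsilon$ is the $N(0,\epsilon^2)$ density. For small $\epsilon$, the integral $\int_0^\infty\lambda_j(s)G_s\,ds$ is uniformly within $\delta/4$ of $\chi F_{j-1}/2$. For small $\epsilon$ we also have $|\lambda_j|\le2^{-j}$ on the complex disc $|s|\le j$, because $\operatorname{Re}(s-s_l)^2\ge3j^2$ there. Define
$$F_j=F_{j-1}-\int_0^\infty\lambda_j(s)G_s\,ds .$$
Then $F_j$ is continuous, $F_j\ge\delta/4$ everywhere, and $F_j\le\frac34F_{j-1}$ on $\{|w|\le j\}$.

It follows that $F_j\to0$ pointwise. The sum $\lambda=\sum_j\lambda_j$ is entire and positive on $\mathbb R$, and monotone convergence gives
$$\pi(w)=\int_0^\infty\lambda(s)h(w)G_s(w)\,ds.$$
The integrand is a positive analytic function of $(s,u)$ times a positive analytic function of $(s,v)$. ∎

**Proof of Theorem 3.2.** Let $H(u,v,s)=\pi(u,v)^{-1}\int_0^s\alpha_{s'}(u)\beta_{s'}(v)\,ds'$. By (3.1), this is a distribution function in $s$ on $I$, with positive derivative. The implicit function theorem gives the stated regularity of $Z$.

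Since $e(X)$ is uniform and independent of $(U,V)$, the density of $(U,V,Z)$ is $\alpha_s(u)\beta_s(v)$. This proves (2.1). In case (a), $Z$ has density $\int_{\mathcal U}\alpha_s\int_{\mathcal V}\beta_s$, and
$$f_{T|Z}(t\mid s)=\frac{\int_{\mathcal U} f(t\mid u)\alpha_s(u)\,du}{\int_{\mathcal U}\alpha_s(u)\,du},\qquad E\{Y(t)\mid Z=s\}=\frac{\int_{\mathcal V} m(t,v)\beta_s(v)\,dv}{\int_{\mathcal V}\beta_s(v)\,dv}.$$
Differentiating under the integrals gives the bounds. ∎

**Proof of Theorem 3.3.** *Part 1.* Let $\sigma^2(V)=\operatorname{var}\{Y(t)\mid X\}$. Since $\operatorname{var}\{Y(t)\mid Z\}\ge E\{\sigma^2(V)\mid Z\}$,
$$\mathrm{AV}_Z(t)\ge E\{\sigma^2(V)/f_{T|Z}(t\mid Z)\}.$$
By (2.1), $f_{T|Z}(t\mid Z)=E\{f(t\mid U)\mid Z,V\}$, whose conditional mean given $V$ is $f_{T|V}(t\mid V)$. Jensen's inequality given $V$ proves the claim.

*Part 2.* Let $Z_n$ come from the construction for Lemma 3.1(a), with $n\to\infty$, and write $\gamma_n$ for its curve. Uniformly in their arguments,
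$$\alpha_s(u)=\pi\{u,\gamma_n(s)\}+o(1),\qquad \beta_s(v)\le K_n\{v-\gamma_n(s)\}+o(1). \tag{B.1}$$
The mass of $K_n$ outside any neighborhood of zero tends to zero. Hence the distance on $\mathbb T^b$ between $V$ and $\gamma_n(Z_n)$ tends to zero in probability.

For continuous $K$, it follows that $K(V)-K\{\gamma_n(Z_n)\}\to0$ in $L^1$, and so $E\{K(V)\mid Z_n\}\to K(V)$ in $L^1$. This extends to bounded Borel $K$, because conditional expectation is an $L^1$ contraction. In particular, the first two moments of $Y(t)$ given $Z_n$ converge to those given $V$.

Next, the function
$$\tilde f(v)=\int_{\mathcal U}f(t\mid u)\pi(u,v)\,du\Big/\int_{\mathcal U}\pi(u,v)\,du$$
is continuous on $\mathbb T^b$. By (B.1), $f_{T|Z_n}(t\mid Z_n)=\tilde f\{\gamma_n(Z_n)\}+o(1)$, which converges in probability to $\tilde f(V)=f_{T|V}(t\mid V)$. These denominators are bounded away from zero, so bounded convergence completes the proof. ∎

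### C Proofs for Section 4 and Theorem 2.1

Polynomials of degree at most $D$ can take arbitrary values at any $N^2$ distinct points. We use this in both dimension counts below.

**Proof of Theorem 4.1.** For almost every value of $Z$, the product of the conditional laws of $U$ and $V$ is concentrated on the range of $(u,v)$. Draw $U_1,\dots,U_N$ and $V_1,\dots,V_N$ independently from these two laws. Almost surely, every pair $(U_i,V_j)$ lies in the range. If both supports had at least $N$ points, the draws would form an $N$-grid with positive probability. This proves the first claim.

Let $z$ be regular. Inside any nonempty open set, choose $O$ as in Lemma A.1. For almost every $c$, either $u$ or $v$ takes finitely many values on the fiber over $c$, and so is constant on it. The set of $c$ for which $u$ is constant on the fiber is relatively closed, and likewise for $v$. These two sets therefore cover $\zeta(O)$, and one of them has nonempty interior. Over that interior, $u$ or $v$ is a function of $z$.

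For the last claim, consider the equations
$$u(x_{ij})=u_i,\qquad v(x_{ij})=v_j\qquad(1\le i,j\le N).$$
The unknowns are $(P,Q)$, distinct points $x_{ij}\in\Omega$, and the values $u_i,v_j$. By interpolation, the derivative of this system with respect to $(P,Q)$ is onto. If $(P,Q)$ has $n_0$ coefficients, the solutions form a manifold of dimension
$$n_0+N^2p+N(a+b)-N^2(a+b).$$
This is less than $n_0$, because $(N-1)(a+b-p)>p$. The projection of the manifold to the coefficient space is therefore null. It contains every $(P,Q)$ whose range has an $N$-grid. ∎

**Proof of Lemma 4.1.** Restrict to a small box around the given point. By Lemma A.1, we may replace $z$ by a submersion $\zeta$ into $\mathbb R^r$.

*Level sets are products.* For almost every $c$, the level set $\{\zeta=c\}$ is the support of a product measure, and so is a product set. Now let $(u,v)$ and $(\tilde u,\tilde v)$ lie on an arbitrary level $c$. Since $\zeta$ is an open map, both points are limits of points on common product levels $c_n\to c$. Exchanging coordinates and passing to the limit gives $\zeta(u,\tilde v)=c$. Thus every level set is a product.

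*Graph coordinates.* If a curve $\{u(s),v(s)\}$ lies in a level set, so do the curves $\{u(s),v(0)\}$ and $\{u(0),v(s)\}$. Hence
$$\ker d\zeta=\ker\partial_u\zeta\times\ker\partial_v\zeta,$$
and the ranks $i$ and $j$ of $\partial_u\zeta$ and $\partial_v\zeta$ add up to $r$. We can therefore split $u=(u',u'')$ and $v=(v',v'')$, with $u''\in\mathbb R^i$ and $v''\in\mathbb R^j$, so that $\partial\zeta/\partial(u'',v'')$ is invertible at the given point.

By the implicit function theorem, for $(u',v',c)$ in a small box, the equation $\zeta=c$ has a unique solution $(u'',v'')=(g,k)$ in a fixed small box, and $g,k$ are $C^1$. Combining the $u$-part of one solution with the $v$-part of another on the same level gives a solution. By uniqueness,
$$g=g(u',c),\qquad k=k(v',c).$$
For fixed $c$, the graphs of these functions are $S$ and $S'$.

*The rank bound.* On this product neighborhood, the density of $(U',V',\zeta)$ is proportional to
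$$\pi\{u',g(u',c),v',k(v',c)\}\,|\Delta|,\qquad \Delta=\det\begin{pmatrix}\partial_cg(u',c)\\ \partial_ck(v',c)\end{pmatrix}.$$
The determinant is continuous and nonzero, so it has one sign. By conditional independence, the density has the form $A_c(u')B_c(v')$ for almost every $c$. By continuity this holds for every $c$, with positive factors. Thus $1/\pi=\pm\Delta/(A_cB_c)$ on $S\times S'$. Laplace expansion along the first $i$ rows writes $\Delta$ as a sum of $\binom ri$ products of a function of $u'$ and a function of $v'$. ∎

**Proof of Theorem 4.2.** The map $\Phi=(u,v)$ need not be injective, so we keep track of its sheets. Let $\mathcal N$ be the image under $\Phi$ of $\partial\Omega$ and of the critical points in $\overline\Omega$. This set is compact and null. Its preimage in $\Omega$ is null, since $\Phi$ is a local diffeomorphism almost everywhere.

By compactness and the inverse function theorem, each point of $\Phi(\Omega)\setminus\mathcal N$ lies in a rational open box $W$ whose preimage consists of finitely many disjoint sheets, each mapped diffeomorphically onto $W$. Let $J$ be a nonempty set of these sheets. Given that $X$ lies in one of them, $(U,V)$ has density proportional to $e^\theta\pi_{W,J}$, where $\pi_{W,J}$ is smooth, positive and free of $\theta$. There are countably many pairs $(W,J)$.

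*Excluding low-rank grids.* Fix $(W,J)$. Send $\theta$ and an $N$-grid in $W$ to the $N\times N$ matrix of values of $e^{-\theta}/\pi_{W,J}$ on the grid. By interpolation, this map is a submersion. For each $\ell\le2^p$, the matrices of rank $\ell$ form a manifold of codimension
$$(N-\ell)^2\ge(2^p+p)^2>Np,$$
whereas a grid has $Np$ parameters. So the set of $\theta$ for which some grid gives rank at most $2^p$ is null. Fix $\theta$ outside all these null sets.

*Reduction to Lemma 4.1.* Let $z$ be regular and link-free, and let $O\subset\Omega$ be nonempty and open. Choose $W$ whose first sheet meets $O$. Let $z_l$ be the restriction of $z$ to the $l$th sheet, viewed as a function on $W$. Pass to a sub-box $W'$ whose first sheet lies in $O$, on which all $z_l$ are $C^1$ and $z_1$ has constant rank.

For each $l$ in turn, either $z_l=z_1$ on $W'$, or we can shrink $W'$ until $z_l(W')$ and $z_1(W')$ are disjoint. Let $J$ collect the sheets of the first kind. Given the event $\{(U,V)\in W',\,Z\in z_1(W')\}$, we have $Z=z_1(U,V)$, condition (2.1) holds, and $(U,V)$ has density proportional to $e^\theta\pi_{W,J}$.

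Lemma 4.1 now applies. If $S$ and $S'$ both had positive dimension, $S\times S'$ would contain an $N$-grid of rank at most $2^p$, which we have excluded. So $i=a$ or $j=b$, and $u$ or $v$ is a function of $z$ on a nonempty open subset of $O$. ∎

**Proof of Theorem 2.1.** For each $x$, the derivative of $(u,v)$ at $x$ is a surjective affine function of $(P,Q)$. By Fubini's theorem, for almost every $(P,Q)$ the derivatives of $u$, $v$ and $(u,v)$ have full rank almost everywhere.

If $a+b<p$, Theorem 3.1 gives $d^*=1$.

If $a+b\ge p$, Theorems 4.1 and 4.2 show that every regular link-free $z$ is locally balancing or prognostic. On some open set of constant rank, $\ker dz$ is then contained in $\ker du$ or in $\ker dv$. Hence $dz$ has rank at least $\min(a,b)$ there. The bound is attained, since $U$ and $V$ each satisfy (2.1). ∎

### D Proof of Theorem 5.1

We use two published results.

- If $y_1,\dots,y_n\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$ (Ax, 1971).
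- A real analytic set is a countable union of connected real analytic submanifolds (see Bierstone and Milman, 1988).

**Lemma D.1.** *Let $S$ and $S'$ be connected subsets of Euclidean spaces, and let $\Lambda$ be a real matrix. If the kernel $\exp(u^\top\Lambda v)$ has finite rank on $S\times S'$, then $(u-\tilde u)^\top\Lambda(v-\tilde v)=0$ for all $u,\tilde u\in S$ and $v,\tilde v\in S'$.*

**Proof.** There are points $u_1,\dots,u_R\in S$ and coefficients $c_l(u)$ such that every $v\in S'$ satisfies
$$\exp(u^\top\Lambda v)=\sum_{l=1}^Rc_l(u)\exp(u_l^\top\Lambda v)\qquad\text{for all }u\in S. \tag{D.1}$$
Let $\mathcal A\supset S'$ be the set of all real $v$ satisfying (D.1). It is the real zero set of a family of entire functions, and hence a real analytic set.

Let $v(s)$ be an analytic arc in $\mathcal A$, and put $y_u(s)=u^\top\Lambda\{v(s)-v(0)\}$. By (D.1), all the $y_u$ and $e^{y_u}$ with $u\in S$ lie in the field generated over $\mathbb C$ by the coordinates of $v(s)$ and by $e^{y_{u_1}},\dots,e^{y_{u_R}}$. This field has finite transcendence degree. By Ax's theorem, the $y_u$ span a finite-dimensional space over $\mathbb Q$, so there are only countably many of them.

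For fixed $s$, the continuous map $u\mapsto y_u(s)$ thus has countable range on the connected set $S$, and is constant. Therefore $(u-\tilde u)^\top\Lambda v$ is constant along every analytic arc in $\mathcal A$. By the second cited result, it takes countably many values on $\mathcal A$. It is then constant on the connected set $S'$. ∎

**Proof of Theorem 5.1.** Passing to canonical variates, write $U=(X_0,U_1)$ and $V=(X_0,V_1)$, where $X_0\in\mathbb R^\kappa$ is independent of $(U_1,V_1)$. The pair $(U_1,V_1)$ has dimension $n_1=a+b-2\kappa$ and a density of the form
$$\pi(u,v)=A(u)B(v)\exp(u^\top\Lambda v),\qquad \operatorname{rank}\Lambda=\varrho.$$

*Upper bounds.* The linear variable $(X_0,\Lambda^\top U_1)$ has rank $\kappa+\varrho$ and satisfies (2.1). If $a+b-\kappa<p$, some linear function of $X$ is standard normal and independent of $(U,V)$. Let $e(X)$ be its probability integral transform. For $\varrho\ge1$, apply Theorem 3.2(b) to $(U_1,V_1)$ and append $X_0$. This gives an analytic link-free confounder of dimension $\kappa+1$.

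*Linear lower bound.* Under (2.1), $\operatorname{cov}(U,V)=\operatorname{cov}\{E(U\mid Z),E(V\mid Z)\}$. For linear $z$ with values in $\mathbb R^d$, the right side has rank at most $d$. The left side has rank $\kappa+\varrho$.

*Nonlinear lower bounds.* Let $z:\mathbb R^p\to\mathbb R^d$ be $C^1$ and link-free. Since $X_0\perp\!\!\!\perp X_0\mid Z$, the variable $X_0$ is almost surely a function of $Z$. Take any open set on which $dz$ has constant rank $r$. By Lemma A.1 and continuity, $x_0$ is constant on the local fibers of $z$ there. Hence $r\ge\kappa$, and $z$ has rank $r-\kappa$ along the slices on which $x_0$ is fixed. This settles the case $\varrho=0$, so let $\varrho\ge1$.

If $d=\kappa$, the derivative of $z$ along slices vanishes on a dense open set, and hence everywhere. Then $Z$ is a function of $X_0$, and (2.1) gives $U_1\perp\!\!\!\perp V_1$. This contradicts $\varrho\ge1$, so $d\ge\kappa+1$.

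Finally, suppose $a+b-\kappa=p$, so that $X$ can be identified with $(X_0,U_1,V_1)$. Conditioning on $X_0$ shows that $U_1\perp\!\!\!\perp V_1\mid z(x_0,U_1,V_1)$ for almost every $x_0$. Choose such a slice that meets an open set of constant rank $r$. Lemma 4.1 gives connected manifolds $S,S'$ with
$$\dim S+\dim S'=n_1-(r-\kappa),$$
on whose product $\exp(-u^\top\Lambda v)$ has finite rank. By Lemma D.1, their tangent spaces are orthogonal with respect to $\Lambda$. This forces $\dim S+\dim S'\le n_1-\varrho$. Hence $d\ge r\ge\kappa+\varrho$. ∎

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM* 27, 384–392.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 5–42.

Blagojević, P. V. M., Bukh, B. and Karasev, R. (2013). Turán numbers for $K_{s,t}$-free graphs: topological obstructions and algebraic constructions. *Israel Journal of Mathematics* 197, 199–214.

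Choi, C. F., Tang, Y. and Li, B. (2026). Nonlinear sufficient dimension reduction for causal inference with continuous treatments. arXiv:2610.39422.

Christgau, A. M. and Hansen, N. R. (2024). Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

de Luna, X., Waernbaum, I. and Richardson, T. S. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika* 98, 861–875.

Hanna, O., Li, X., Diggavi, S. and Fragouli, C. (2023). Common information dimension. arXiv:2305.06469.

Hirano, K. and Imbens, G. W. (2004). The propensity score with continuous treatments. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives*, 73–84. Wiley.

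Huang, M.-Y. and Chan, K. C. G. (2018). Joint sufficient dimension reduction for estimating continuous treatment effect functions. *Journal of Multivariate Analysis* 168, 48–62.

Imai, K. and van Dyk, D. A. (2004). Causal inference with general treatment regimes: generalizing the propensity score. *Journal of the American Statistical Association* 99, 854–866.

Li, C. T. and El Gamal, A. (2017). Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory* 63, 6329–6343.

Luo, W., Zhu, Y. and Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. *Biometrika* 104, 51–65.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60, 383–396.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21(188), 1–86.

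van Putten, C. and van Schuppen, J. H. (1983). The weak and strong Gaussian probabilistic realization problem. *Journal of Multivariate Analysis* 13, 118–137.
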